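# How Fast Can Gradient Methods Reach a Minimizer at Infinity? Linear Rates, Acceleration and a Momentum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast gradient methods minimize the cross-entropy loss of a linear model on an arbitrary finite dataset. Linear rates are known when the loss has a minimizer and when the data are separable. In the remaining case, some logit gaps must diverge while others must converge to finite values. This case is typical of next-token prediction, and the best known bounds for gradient methods are $\tilde O(1/\varepsilon)$ steps without momentum and $\tilde O(1/\sqrt\varepsilon)$ steps with it. We show that $O(\ln(1/\varepsilon))$ steps suffice on every dataset. First, gradient descent with a few normalized steps needs $O(\gamma^{-2}\mu^{-1}\ln(1/\varepsilon))$ iterations, where $\gamma$ is the margin of the divergent part and $\mu$ is the curvature of the finite part. Second, one rescaling of the weights gives the accelerated rate of strongly convex optimization, after a polynomial burn-in that does not depend on $\varepsilon$. Finally, when no minimizer exists, Nesterov's method with a fixed step size and momentum parameters $\beta_t\in[0,1]$ converges linearly *if and only if* $\sum_t(1-\beta_t)<\infty$. In particular, momentum equal to one always gives a linear rate, with no tuning.

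## 1 Introduction

Logistic regression, softmax regression and the last layer of a language model are all trained by minimizing a convex cross-entropy loss. This loss often has no minimizer. Albert and Anderson (1984) distinguished three cases: the classes may overlap, be completely separated, or be *quasi-completely* separated. Gradient methods converge linearly in the first two cases, for different reasons. Under overlap, the loss is locally strongly convex and a constant step size works. Under complete separation, the loss flattens as it decreases and normalized steps work.

The third case has both features. As a running example, suppose that the context "The coin landed on [?]" is followed in a corpus by "heads" 60% of the time, by "tails" 40% of the time, and by no other word. The logit gap between "heads" and "tails" must converge to $\ln(3/2)$, while the gaps to all other words must diverge. Constant step sizes are too short for the second task, and normalized steps are too long for the first. Sparse next-token distributions produce this structure whenever the model is sufficiently overparameterized (Thrampoulidis, 2024).

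For general data, Ji and Telgarsky (2019) proved the rate $\tilde O(1/t)$ for gradient descent. Inserting their comparator into the bound of Nesterov (1983) gives $\tilde O(1/t^2)$. The faster rates found since then require separability. To our knowledge, it has remained open whether a gradient method can converge linearly on every dataset.

We answer this question in the affirmative. Our starting point is an idea of Nguyen and Nguyen-Tang (2025) from their study of in-context recall. They parameterize a transformer by a divergent scalar and a finite log-odds scalar. They set the finite one from label counts, and then move the divergent one at constant speed by normalized gradient descent. On general data, the corresponding subspaces are unknown and the finite part has no closed form. We show that the gradient dynamics can separate the two parts without either being identified. Our contributions are the following.

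- Section 2 defines the data model and its condition numbers $\gamma$ and $\mu$. Both are positive for every dataset.
- Section 3 considers gradient descent. Lemma 3.1 shows that short steps settle the finite part well enough for a normalized step to make progress. Theorem 3.2 deduces a global linear rate with explicit constants.
- Section 4 accelerates this rate. In Theorem 4.2, the coefficient of $\ln(1/\varepsilon)$ is the square root of the condition number of the finite part. The divergent part costs only an additive term.
- Section 5 removes all knowledge of $\gamma$, $\mu$ and $\varepsilon$. Theorem 5.1 characterizes the momentum schedules for which the last iterate of Nesterov's method converges linearly.

### 1.1 Related Work

Several works have met the barrier posed by the mixed case. Telgarsky (2012) shows that boosting needs $O(\ln(1/\varepsilon))$ rounds under either weak learnability or attainability. In general it needs $O(1/\varepsilon)$ rounds, with a matching lower bound for the logistic loss. Mukherjee et al. (2013) prove the tight rate $\Theta(1/\varepsilon)$ for AdaBoost, and Wang (2026) proves a sharp $O(1/t)$ rate for Sinkhorn's algorithm. Ji and Telgarsky (2019) and Thrampoulidis (2024) split the parameter space into finite and divergent parts to describe the implicit bias of gradient descent. Dudík et al. (2022) develop a general theory of minimizers at infinity. Ellipsoid and interior-point methods achieve polylogarithmic dependence on $1/\varepsilon$ for closely related problems (Straszak and Vishnoi, 2019; Bürgisser et al., 2020), but they maintain $d\times d$ matrices or solve linear systems. Our methods store a constant number of vectors.

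On separable data, Ji and Telgarsky (2021) obtain $O(\gamma^{-2}\ln(1/\varepsilon))$ steps with adaptive step sizes. Zhang et al. (2025) reduce this to $\gamma^{-2}$ with large adaptive steps. Large constant or increasing steps are analyzed by Wu et al. (2024), Kale et al. (2026), Gong and Li (2026), and Musat and Boumal (2026). All of these results assume separability, under which the curvature vanishes with the loss. In the mixed case it does not.

Our proofs borrow several tools. The potential in Section 3 follows the perceptron argument of Novikoff (1962), in the split-comparator form of Wu et al. (2024) and Zhang et al. (2025). Davis et al. (2024) interleave short steps with long Polyak steps to obtain a local, nearly linear rate near a finite minimizer with quartic growth. Wang et al. (2024) rescale the weights to speed up margin maximization on separable data. Muehlebach and Jordan (2019) describe the curvature-dependent damping in Nesterov's method. The limiting velocity in Section 5 is a discrete analogue of the asymptotic velocity in scattering under cone potentials (Gorni and Zampieri, 1990).

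## 2 Problem Setup

**Notations.** We write $[K]=\{1,\dots,K\}$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

**Definition 2.1 (Data Model).** A dataset consists of $n$ contexts with weights $\pi_i>0$ that sum to one. Context $i$ has a target distribution $p_i$ on $[K]$, where $K\ge2$, and features $\phi_{i1},\dots,\phi_{iK}\in\mathbb R^d$ with $\|\phi_{ij}-\phi_{ik}\|\le1$. The model predicts $q_{ij}(w)\propto\exp\langle\phi_{ij},w\rangle$. With $a_{ij}=\phi_{ij}-\sum_kp_{ik}\phi_{ik}$, the loss is
$$
f(w)=-\sum_{i,j}\pi_ip_{ij}\ln q_{ij}(w)=\sum_i\pi_i\ln\sum_je^{\langle a_{ij},w\rangle}.
$$
We write $f^*=\inf f$, $\Delta(w)=f(w)-f^*$ and $\pi_{\min}=\min_i\pi_i$.

**Comparisons to existing works.** The bound on the features only fixes a scale. We assume neither separability nor the existence of a minimizer, and $f^*$ need not equal the entropy of the targets. The model includes binary and multiclass logistic regression, next-token prediction with fixed embeddings, and the Bradley–Terry model on any comparison graph.

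**Finite and divergent parts.** Let $\mathcal C=\{u:\langle a_{ij},u\rangle\le0\text{ for all }i,j\}$, and define
$$
J=\{(i,j):\langle a_{ij},u\rangle<0\text{ for some }u\in\mathcal C\},\qquad S_i=\{j:(i,j)\notin J\}.
$$
The pairs in $J$ are those whose predicted probability must vanish. Let $\mathcal S=\operatorname{span}\{a_{ij}:i\in[n],\,j\in S_i\}$. Let $P$ be the orthogonal projection onto $\mathcal S$, and let $P^\perp=I-P$. We set
$$
g(w)=\sum_i\pi_i\ln\sum_{j\in S_i}e^{\langle a_{ij},w\rangle},\qquad r_i(w)=\sum_{j\notin S_i}q_{ij}(w),\qquad r(w)=\sum_i\pi_ir_i(w).
$$
Then $g(w)=g(Pw)$ and $f=g+h$, where $h=-\sum_i\pi_i\ln(1-r_i)\ge0$. The next lemma is the softmax version of the decomposition of Ji and Telgarsky (2019). Appendix A gives a proof for completeness.

**Lemma 2.2.** *The function $g$ has a unique minimizer $x^*$ on $\mathcal S$. Its Hessian is positive definite on $\mathcal S$, and $g(x^*)=f^*$. There exist $u\in\mathcal S^\perp$ with $\|u\|\le1$ and $\gamma\in(0,1]$ such that $\langle a_{ij},u\rangle\le-\gamma$ for all $(i,j)\in J$. The loss $f$ has a minimizer if and only if $J=\emptyset$.*

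We fix such $u$ and $\gamma$. We also fix constants $0<\mu\le L\le1/4$ and $R$ such that
$$
\nabla^2g(x^*)\succeq\mu P,\qquad \nabla^2f\preceq LI\ \text{ everywhere},\qquad\|x^*\|\le R.
$$
By Lemma E.1, the choices $L=1/4$ and $R=1+(\ln K)/\mu$ are always valid. None of our algorithms is given $J$, $\mathcal S$, $x^*$, $u$ or $f^*$.

## 3 Learning with Gradient Descent

In this section, we show that a choice of step sizes is enough for a linear rate. The full proofs are in Appendix B.

### 3.1 Short Steps Settle the Finite Part

The gradient always satisfies $\langle-\nabla f(w),u\rangle\ge\gamma\,r(w)$. A normalized step therefore makes progress along $u$ whenever $\|\nabla f(w)\|=O(r(w))$. This holds everywhere on separable data. In general it fails, because $\nabla g$ can be much larger than $r$. The following lemma shows that short steps restore it, unless the gradient is already negligible.

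**Lemma 3.1.** *Let $\|\nabla f(w_0)\|\le\mu/16$ and $w_{t+1}=w_t-\nabla f(w_t)$. Then, for all $t\ge0$,*
$$
\|\nabla f(w_t)\|\le\max\{\sqrt2\,r(w_t),\ e^{-\mu t/2}\}.
$$

*Proof (Sketch).* While $\|P\nabla f\|$ exceeds $r$, the finite part is close to $x^*$, and $\|P\nabla f\|$ contracts by a factor $1-\mu/2$ per step. In contrast, $r$ changes by a factor of at most $e^{\mu/16}$ per step. Once $\|P\nabla f\|$ falls below $r$, it stays below. ∎

### 3.2 Convergence Rate

**Algorithm 1.** Given $\varepsilon\in(0,1)$, set
$$
B=R+\ln\frac{2K}{\gamma\varepsilon},\qquad N=\Big\lceil\frac{24B}{\mu}\Big\rceil,\qquad M=\Big\lceil\frac{22}{\gamma^2}\Big\rceil.
$$
Start from $w=0$ and repeat the following round $M$ times.

1. Take $3N$ short steps $w\leftarrow w-\nabla f(w)$, and record the resulting point.
2. Take one long step $w\leftarrow w-B\,\nabla f(w)/\|\nabla f(w)\|$. If the gradient is zero, stop instead.

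Return the recorded point with the smallest loss.

**Theorem 3.2.** *On every dataset, Algorithm 1 returns a point with $\Delta\le\varepsilon$. Its number of gradient steps is at most*
$$
M(3N+1)=O\Big(\frac{R+\ln(K/(\gamma\varepsilon))}{\gamma^2\mu}\Big).
$$

*Proof (Sketch).* We track the squared distance to $x^*+(2B/\gamma)u$, which starts below $9B^2/\gamma^2$. If the gradient stays large in a round, then the short steps reduce it by more than the long step can add. Otherwise Lemma 3.1 applies, and the long step reduces it. Each unsuccessful round thus removes a constant multiple of $B^2$. ∎

The bound is the product of the perceptron bound $\gamma^{-2}$ and the usual cost $\mu^{-1}\ln(1/\varepsilon)$ of a strongly convex problem. It depends on $n$, $d$ and $\pi$ only through $\gamma$, $\mu$ and $R$. The number of long steps does not depend on $\varepsilon$.

## 4 Learning with Rescaling and Acceleration

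Algorithm 1 fits the finite part to high accuracy in every round. We now avoid this by first finding a good divergent direction at a fixed accuracy. Define the margin of $w$ by
$$
m(w)=\min_{(i,j)\in J}\ \max_{k\in S_i}\ \langle a_{ik}-a_{ij},w\rangle,
$$
with $m\equiv+\infty$ if $J=\emptyset$. Let
$$
\rho=R+1,\qquad\varepsilon_0=\min\Big\{\frac\mu4,\ \frac{\pi_{\min}e^{-6\rho}}{2K}\Big\},\qquad\kappa=\frac L\mu .
$$

**Lemma 4.1.** *Let $\Delta(\hat w)\le\varepsilon_0$ and $\lambda\ge1$. Then $z=x^*+\lambda P^\perp\hat w$ satisfies $\|\lambda\hat w-z\|\le2\lambda\rho$ and $m(z)\ge4\lambda\rho$.*

Multiplying the weights by $\lambda$ thus gains more margin than it displaces the finite part. We repair the finite part with Nesterov's accelerated method. We write $\mathrm{AGD}(w,N)$ for the result of $N$ steps of this method from $w$, as specified in Lemma E.3.

**Algorithm 2.** Given $\varepsilon\in(0,1)$:

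1. Run Algorithm 1 with accuracy $\varepsilon_0$ to obtain $\hat w$.
2. Set $\lambda=\max\{1,\ln(2K/\varepsilon)/\rho\}$ and $w^0=\lambda\hat w$.
3. For $k=0,\dots,\lceil\log_4(1/\varepsilon)\rceil$, set $w^{k+1}=\mathrm{AGD}(w^k,N_k)$. Here $N_0=\lceil14\lambda\rho\sqrt\kappa\rceil$, and $N_k=\lceil7\sqrt\kappa\rceil$ for $k\ge1$.

Return the iterate with the smallest loss, including the inner iterates of AGD.

**Theorem 4.2.** *On every dataset, Algorithm 2 returns a point with $\Delta\le\varepsilon$. Its number of gradient and loss evaluations is*
$$
O\Big(\sqrt\kappa\,\ln\frac1\varepsilon\ +\ \frac{R+\ln\big(K/(\gamma\mu\pi_{\min})\big)}{\gamma^2\mu}\Big),
$$
*where the hidden constant is absolute.*

The proofs are in Appendix C. The first term is the usual complexity of Nesterov's method on an $L$-smooth, $\mu$-strongly convex function. The second term does not depend on $\varepsilon$.

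## 5 Learning with Undamped Momentum

The preceding algorithms need lower bounds on $\gamma$ and $\mu$, as well as the target accuracy. Momentum gives another way to move the divergent part at constant speed, and it needs none of these. Consider Nesterov's iteration with arbitrary $w_{-1},w_0$ and an arbitrary schedule $\beta_t\in[0,1]$:
$$
y_t=w_t+\beta_t(w_t-w_{t-1}),\qquad w_{t+1}=y_t-\eta\nabla f(y_t). \tag{1}
$$
When $\beta_t=1$, the only damping comes from curvature. It persists on $\mathcal S$ and fades on $\mathcal S^\perp$.

**Theorem 5.1.** *Let $0<\eta<1/L$. On every dataset, the iteration (1) satisfies $\Delta(w_t)\to0$ and $Pw_t\to x^*$. Moreover:*

*(i) If $\sum_t(1-\beta_t)<\infty$, then $w_t-w_{t-1}$ converges to some $v\in\mathcal S^\perp$ with $\sigma:=m(v)>0$, and*
$$
\limsup_{t\to\infty}\Delta(w_t)^{1/t}\le\max\{1-\eta\mu,\ e^{-\sigma}\}<1.
$$

*(ii) If $\sum_t(1-\beta_t)=\infty$ and $f$ has no minimizer, then $\Delta(w_t)^{1/t}\to1$.*

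*Proof (Sketch).* An energy argument shows that the finite part converges and that the velocity has a limit. In case (ii), this limit is zero. In case (i), the main step is to exclude a limit that is parallel to some of the constraints in $J$. Such constraints all push in a common direction, and the remaining forces decay exponentially. The velocity in that direction can then tend to zero only if the displacement in that direction is bounded above. This contradicts $\Delta(w_t)\to0$. The full proof is in Appendix D. ∎

**Remark 5.2.** The choice $\eta=1$, $\beta_t=1$ converges linearly on every dataset and from every initialization. When no minimizer exists, part (ii) rules out a linear rate for gradient descent with step size $\eta$, for every constant $\beta<1$, and for the standard schedule $\beta_t=t/(t+3)$. The exponent $\sigma$ depends on the trajectory, and we give no explicit lower bound on it.

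## 6 Conclusion

We showed that gradient methods minimize the cross-entropy loss of a linear model at a linear rate on every finite dataset. Step sizes alone suffice, one rescaling gives the accelerated rate, and summable damping is exactly what fixed-step Nesterov momentum needs when no minimizer exists. Our results concern exact full-batch gradients, and we do not claim that the dependence on $\gamma$ and $\mu$ is optimal. Future work includes stochastic gradients and an explicit bound on the limiting speed in Theorem 5.1.

## References

- A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 1984.
- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- P. Bürgisser, Y. Li, H. Nieuwboer and M. Walter. Interior-point methods for unconstrained geometric programming and scaling problems. arXiv preprint, 2020.
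- D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv preprint, 2024.
- M. Dudík, R. E. Schapire and M. Telgarsky. Convex analysis at infinity: An introduction to astral space. arXiv preprint, 2022.
- X. Gong and A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
- G. Gorni and G. Zampieri. Complete integrability for Hamiltonian systems with a cone potential. *Journal of Differential Equations*, 1990.
- Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.
- S. Kale, P. Manupriya, P. Marion, F. Bach and A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
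- M. Muehlebach and M. I. Jordan. A dynamical systems perspective on Nesterov acceleration. *ICML*, 2019.
- I. Mukherjee, C. Rudin and R. E. Schapire. The rate of convergence of AdaBoost. *JMLR*, 2013.
- A.-A. Musat and N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.
- Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.
- Q. Nguyen and T. Nguyen-Tang. How transformers learn in-context recall tasks? Optimality, training dynamics and generalization. arXiv:2505.15009, 2025.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. *COLT*, 2019.
- M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 2012.
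- C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. *NeurIPS*, 2024.
- G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026.
- M. Wang, Z. Min and L. Wu. Achieving margin maximization exponentially fast via progressive norm rescaling. *ICML*, 2024.
- J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.
- R. Zhang, J. Wu, L. Lin and P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

## A Missing Proofs in Section 2

*Proof of Lemma 2.2.* For $u'\in\mathcal C$, the sum $\sum_jp_{ij}\langle a_{ij},u'\rangle$ equals zero and has no positive term. Hence the support of $p_i$ lies in $S_i$. By definition, every element of $\mathcal C$ is orthogonal to $\mathcal S$.

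If $J\ne\emptyset$, add up one witness in $\mathcal C$ for each pair in $J$ and normalize the sum. This gives $u$ and $\gamma>0$, and $\gamma\le1$ because $\|a_{ij}\|\le1$. If $J=\emptyset$, take $u=0$ and $\gamma=1$.

For $x\in\mathcal S$, let $\psi_i(x)=\max_{j\in S_i}\langle a_{ij},x\rangle$. Since $\sum_{j\in S_i}p_{ij}a_{ij}=0$, we have $\psi_i(x)\ge0$. If all $\psi_i(x)$ vanish, then $x+tu\in\mathcal C\subseteq\mathcal S^\perp$ for large $t$, so $x=0$. By homogeneity and compactness, there is $c>0$ with
$$
g(x)\ge\sum_i\pi_i\psi_i(x)\ge c\|x\|\qquad\text{for all }x\in\mathcal S .
$$
Thus $g$ has a minimizer on $\mathcal S$.

If $x\in\mathcal S$ and $x^\top\nabla^2g(w)x=0$, then for each $i$ the number $\langle a_{ij},x\rangle$ is constant over $j\in S_i$. Its $p_i$-average is zero, so $x\perp\mathcal S$ and $x=0$. The Hessian is therefore positive definite on $\mathcal S$, and the minimizer $x^*$ is unique.

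Finally, $f\ge g\ge g(x^*)$ and $f(x^*+tu)\to g(x^*)$, so $f^*=g(x^*)$. If $J=\emptyset$, then $f=g$. Otherwise $h>0$ everywhere, and the infimum is not attained. ∎

## B Missing Proofs in Section 3

From here on, we write $\delta(w)=\|Pw-x^*\|$.

### B.1 Proof of Lemma 3.1

Let $G_t=\nabla f(w_t)$ and $b_t=\|PG_t\|$. By Lemma E.2, the gradient norm is at most $\mu/16$ on every segment $[w_t,w_{t+1}]$. By Lemma E.1(b), $\|P^\perp G_t\|\le r(w_t)$. We claim that
$$
b_{t+1}>r(w_{t+1})\quad\Longrightarrow\quad b_t>r(w_t)\ \text{ and }\ b_{t+1}\le(1-\mu/2)\,b_t. \tag{2}
$$

Suppose that $b_{t+1}>r(w_{t+1})$. Then $r(w_{t+1})<\mu/16$. The segment has length at most $\mu/16\le1/64$, so Lemma E.1(c) gives $r\le\mu/15$ on all of it. By Lemma E.1(b), $\|\nabla g\|\le\mu/16+\mu/15\le\mu/7$ on the segment. Lemma E.1(d) then gives $e^{-\delta}\ge6/7$, and hence $\nabla^2g\succeq(6\mu/7)P$ there.

Let $A$ and $\bar A$ be the averages of $\nabla^2f$ and $\nabla^2g$ over the segment. Then
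$$
G_{t+1}=(I-A)G_t,\qquad \|A-\bar A\|\le\frac{\mu}{15},\qquad \frac{6\mu}7P\preceq\bar A\preceq\frac14P.
$$
We have $PG_{t+1}=(P-\bar A)PG_t-P(A-\bar A)G_t$. It follows that
$$
b_{t+1}\le\Big(1-\frac{6\mu}7\Big)b_t+\frac\mu{15}\big(b_t+r(w_t)\big)\le\Big(1-\frac\mu2\Big)\max\{b_t,r(w_t)\}.
$$
On the other hand, $b_{t+1}>r(w_{t+1})\ge e^{-\mu/16}r(w_t)\ge(1-\mu/2)\,r(w_t)$. Hence $b_t>r(w_t)$, and (2) follows.

If $b_t\le r(w_t)$, then $\|G_t\|\le\sqrt2\,r(w_t)$. Otherwise, applying (2) backwards gives
$$
\|G_t\|\le\sqrt2\,b_t\le\sqrt2\,(1-\mu/2)^t\,b_0\le e^{-\mu t/2}.\qquad∎
$$

### B.2 Proof of Theorem 3.2

Define
$$
z=x^*+\frac B\gamma u,\qquad z'=x^*+\frac{2B}\gamma u.
$$
By Lemma E.1(e), both points have margin at least $B-R\ge\ln(2K/\varepsilon)$. Since $g(z)=g(z')=f^*$, the same lemma gives $\Delta(z),\Delta(z')\le\varepsilon/2$. Let $\Phi(w)=\|w-z'\|^2$. Then $\Phi(0)\le(R+2B/\gamma)^2\le9B^2/\gamma^2$.

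Suppose that every recorded point has $\Delta>\varepsilon$. In particular, the algorithm does not stop early. We show by induction over the rounds that each round decreases $\Phi$ by at least $(\sqrt2-1)B^2$.

Fix a round. Let $w_0,\dots,w_{3N}$ be its short-step iterates, and write $w=w_{3N}$ and $G=\nabla f(w)$. Short steps decrease $f$, so all these iterates have larger loss than $z$ and $z'$. By Lemma E.2, no short step increases $\Phi$. With the induction hypothesis, this gives $\|w-z'\|\le3B/\gamma$.

By convexity and Lemma E.1(b),
$$
\langle G,w-z'\rangle=\langle G,w-z\rangle+\frac B\gamma\langle-G,u\rangle\ge f(w)-f(z)+B\,r(w)\ge B\,r(w).
$$
Hence the long step changes $\Phi$ by
$$
B^2-\frac{2B\langle G,w-z'\rangle}{\|G\|}\le B^2\Big(1-\frac{2r(w)}{\|G\|}\Big). \tag{3}
$$
We distinguish two cases.

**Case 1: $\|\nabla f(w_{2N})\|>\mu/16$.** By Lemma E.2, all earlier gradients in the round also have norm above $\mu/16$. For $t\le N$, we obtain
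$$
f(w_t)-f(z')\ge f(w_N)-f(w_{2N})\ge\frac N2\Big(\frac\mu{16}\Big)^2.
$$
By Lemma E.2 again, the first $N$ steps decrease $\Phi$ by at least $(N\mu/16)^2\ge9B^2/4$. By (3), the long step adds at most $B^2$. The net decrease is at least $5B^2/4$.

**Case 2: $\|\nabla f(w_{2N})\|\le\mu/16$.** Lemma 3.1, applied to the last $N$ short steps, gives $\|G\|\le\max\{\sqrt2\,r(w),e^{-12B}\}$. If $\|G\|\le e^{-12B}$, then convexity gives
$$
f(w)-f(z')\le\frac{3Be^{-12B}}\gamma\le\frac{e^{-B}}\gamma\le\frac\varepsilon2.
$$
This would imply $\Delta(w)\le\varepsilon$, which we excluded. Hence $\|G\|\le\sqrt2\,r(w)$. By (3), the long step decreases $\Phi$ by at least $(\sqrt2-1)B^2$.

After $M$ rounds, the total decrease is at least $22(\sqrt2-1)B^2/\gamma^2>9B^2/\gamma^2$. This contradicts $\Phi\ge0$. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Lemma 4.1

Since $g(\hat w)-f^*\le\mu/4$, Lemma E.1(d) gives $\delta(\hat w)<1$. Hence $\|P\hat w\|\le\rho$, and
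$$
\|\lambda\hat w-z\|=\|\lambda P\hat w-x^*\|\le\lambda\rho+R\le2\lambda\rho.
$$
Next, we use Lemma E.1(e), the bound $h(\hat w)\le\varepsilon_0$, and the inequality $x/2\le\ln(1+x)$ on $[0,1]$:
$$
\ln\Big(1+\frac{e^{-m(\hat w)}}K\Big)\le\frac{e^{-6\rho}}{2K}\le\ln\Big(1+\frac{e^{-6\rho}}K\Big).
$$
Thus $m(\hat w)\ge6\rho$. The margin is homogeneous and 1-Lipschitz, so $m(z)\ge6\lambda\rho-2\lambda\rho$. ∎

### C.2 Proof of Theorem 4.2

By Theorem 3.2, $\Delta(\hat w)\le\varepsilon_0$. Suppose that every iterate in step 3 has $\Delta>\varepsilon$. Let $z_k=x^*+P^\perp w^k$ and $\delta_k=\|w^k-z_k\|=\delta(w^k)$. Lemma 4.1 gives $\delta_0\le2\lambda\rho$ and $m(z_0)\ge4\lambda\rho$. We prove by induction on $k\ge0$ that
$$
\Delta(w^{k+1})\le\frac\mu{12}\,4^{-k},\qquad\delta_{k+1}\le2^{-k-1},\qquad\|z_{k+1}-z_k\|\le\delta_k. \tag{4}
$$

Assume (4) for all smaller indices. Then $\|z_k-z_0\|\le2\lambda\rho+1\le3\lambda\rho$. Hence $m(z_k)\ge\lambda\rho\ge\ln(2K/\varepsilon)$, and $\Delta(z_k)=h(z_k)\le\varepsilon/2$.

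Every iterate of epoch $k$ therefore has larger loss than $z_k$. Lemma E.3 gives $\|w^{k+1}-z_k\|\le\delta_k$. Since $z_{k+1}-z_k=P^\perp(w^{k+1}-z_k)$, the third claim follows.

The choice of $N_k$ ensures that $\delta_k/N_k\le2^{-k}/(7\sqrt\kappa)$, both for $k=0$ and for $k\ge1$. Since $\Delta(z_k)\le\Delta(w^{k+1})/2$, Lemma E.3 gives
$$
\Delta(w^{k+1})\le2\big(f(w^{k+1})-f(z_k)\big)\le\frac{4L\delta_k^2}{N_k^2}\le\frac{4\mu}{49}\,4^{-k}\le\frac\mu{12}\,4^{-k}.
$$
This is the first claim. The second follows from it by Lemma E.1(d).

For $k=\lceil\log_4(1/\varepsilon)\rceil$, (4) gives $\Delta(w^{k+1})\le\varepsilon$, a contradiction.

It remains to count evaluations. By Theorem 3.2 and the definition of $\varepsilon_0$, the cost of step 1 is bounded by the second term in the theorem. Step 3 costs $O(\sqrt\kappa\,(\rho+\ln K+\ln(1/\varepsilon)))$. Since $\sqrt\kappa\le1/\mu$, the part that does not involve $\varepsilon$ is absorbed by the second term. ∎

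## D Missing Proofs in Section 5

*Proof of Theorem 5.1.* Let $v_t=w_t-w_{t-1}$ and $G_t=\nabla f(y_t)$, so that $v_{t+1}=\beta_tv_t-\eta G_t$.

**Step 1: the loss converges.** Smoothness and convexity give
$$
f(w_{t+1})\le f(y_t)-\eta\Big(1-\frac{\eta L}2\Big)\|G_t\|^2,\qquad f(y_t)\le f(w_t)+\beta_t\langle G_t,v_t\rangle.
$$
Let $E_t=f(w_t)+\|v_t\|^2/(2\eta)\ge0$. Expanding $\|v_{t+1}\|^2$ and adding these inequalities, we obtain
$$
E_{t+1}\le E_t-\frac{1-\beta_t^2}{2\eta}\|v_t\|^2-\frac{\eta(1-\eta L)}2\|G_t\|^2. \tag{5}
$$
Thus $E_t$ converges, $V=\sup_t\|v_t\|$ is finite, and $G_t\to0$.

By Lemma E.1(b), $r(y_t)\le\|G_t\|/\gamma\to0$, and hence $\nabla g(y_t)\to0$. Every $r_i(y_t)$ tends to zero, so $h(y_t)\to0$. Lemma E.1(d) gives $Py_t\to x^*$. Since $f(w_{t+1})\le f(y_t)$ and $w_{t+1}-y_t\to0$, we conclude that $\Delta(w_t)\to0$, $Pw_t\to x^*$ and $Pv_t\to0$.

For $(i,j)\in J$, we have
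$$
e^{\langle a_{ij},y_t\rangle}=\frac{q_{ij}(y_t)}{1-r_i(y_t)}\sum_{k\in S_i}e^{\langle a_{ik},Py_t\rangle}\longrightarrow0.
$$
The sequences $y_t-w_t$ and $Pw_t$ are bounded. Therefore
$$
\langle a_{ij},P^\perp w_t\rangle\to-\infty\qquad\text{for all }(i,j)\in J. \tag{6}
$$

**Step 2: proof of (ii).** Both $E_t$ and $f(w_t)$ converge, so $\|v_t\|$ converges. By (5), $\sum_t(1-\beta_t)\|v_t\|^2<\infty$. If $\sum_t(1-\beta_t)=\infty$, the limit must be zero, and hence $\|w_t\|=o(t)$. If $f$ has no minimizer, then $r(0)>0$. Lemma E.1(c) gives
$$
\Delta(w_t)\ge r(w_t)\ge r(0)\,e^{-\|w_t\|}=e^{-o(t)}.
$$
Together with $\Delta(w_t)\to0$, this proves (ii).

In the remaining steps, we assume that $\sum_t(1-\beta_t)<\infty$.

**Step 3: the velocity converges.** By Lemma E.1(b),
$$
\langle u,v_{t+1}-v_t\rangle\ge\eta\gamma\,r(y_t)-(1-\beta_t)V.
$$
Summing over $t$ shows that $\sum_tr(y_t)<\infty$. Hence the increments
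$$
\|P^\perp(v_{t+1}-v_t)\|\le(1-\beta_t)V+\eta\,r(y_t)
$$
are summable. Since $Pv_t\to0$, the velocity converges to some $v\in\mathcal S^\perp$. Consequently, $w_t/t\to v$ and $y_t/t\to v$. By (6), $\langle a_{ij},v\rangle\le0$ for all $(i,j)\in J$.

**Step 4: the limiting velocity has positive margin.** Suppose that $J_0=\{(i,j)\in J:\langle a_{ij},v\rangle=0\}$ is nonempty. Let $\xi$ be the point of minimum norm in the convex hull of $\{-P^\perp a_{ij}:(i,j)\in J_0\}$. Then $\xi\in\mathcal S^\perp$ and $\langle\xi,v\rangle=0$. The optimality condition for $\xi$ gives
$$
\langle-a_{ij},\xi\rangle\ge\|\xi\|^2\ge0\qquad\text{for all }(i,j)\in J_0.
$$

For every $w$, we have $\max_k\langle a_{ik},w\rangle\ge\sum_kp_{ik}\langle a_{ik},w\rangle=0$, so $q_{ij}(w)\le e^{\langle a_{ij},w\rangle}$. Since $y_t/t\to v$, the probability $q_{ij}(y_t)$ decays exponentially for each $(i,j)\in J\setminus J_0$. Let $s_t=\langle\xi,v_t\rangle$. For some constants $C,c>0$,
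$$
s_{t+1}=\beta_ts_t+\eta\sum_{(i,j)\in J}\pi_i\,q_{ij}(y_t)\langle-a_{ij},\xi\rangle\ \ge\ \beta_ts_t-Ce^{-ct}.
$$
We unroll this inequality from $t$ to $T$ and let $T\to\infty$. Since $s_T\to\langle\xi,v\rangle=0$, we obtain
$$
\Big(\prod_{\tau\ge t}\beta_\tau\Big)s_t\le C\sum_{\tau\ge t}e^{-c\tau}=:C'e^{-ct}.
$$
For large $t$, the product is at least $1-\sum_{\tau\ge t}(1-\beta_\tau)\ge1/2$. Hence $s_t\le2C'e^{-ct}$ for large $t$, and
$$
\langle\xi,w_t\rangle=\langle\xi,w_0\rangle+\sum_{\tau=1}^ts_\tau
$$
is bounded above. However, $\langle\xi,w_t\rangle$ is a fixed convex combination of the numbers $\langle-a_{ij},P^\perp w_t\rangle$ with $(i,j)\in J_0$. By (6), it tends to $+\infty$. This contradiction shows that $J_0=\emptyset$, that is, $\sigma=m(v)>0$.

**Step 5: the rate.** If $J\ne\emptyset$, then $m(w_t)/t$ and $m(y_t)/t$ tend to $\sigma$. By Lemma E.1(e),
$$
\limsup_t h(w_t)^{1/t}\le e^{-\sigma},\qquad\limsup_t h(y_t)^{1/t}\le e^{-\sigma}. \tag{7}
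$$
If $J=\emptyset$, then $h=0$ and (7) holds with $\sigma=\infty$. If $\mathcal S=\{0\}$, then $\Delta=h$ and we are done.

Otherwise, let $e_t=Pw_t-x^*$, and view $H=\nabla^2g(x^*)$ as an operator on $\mathcal S$. We have $\nabla g(y_t)=H_t(Py_t-x^*)$, where the averaged Hessians $H_t$ converge to $H$. Projecting (1) onto $\mathcal S$ gives
$$
e_{t+1}=(I-\eta H_t)\big((1+\beta_t)e_t-\beta_te_{t-1}\big)+\omega_t,\qquad\|\omega_t\|\le\eta\,h(y_t).
$$
Thus $(e_{t+1},e_t)=\Gamma_t(e_t,e_{t-1})+(\omega_t,0)$, where
$$
\Gamma_t\to\Gamma=\begin{pmatrix}2(I-\eta H)&-(I-\eta H)\\ I&0\end{pmatrix}.
$$

By Lemma E.1(b), $\nabla^2g(x^*)=\lim_{t\to\infty}\nabla^2f(x^*+tu)\preceq LI$. Every eigenvalue $\theta$ of $I-\eta H$ therefore lies in $(0,1-\eta\mu]$. The corresponding eigenvalues of $\Gamma$ solve $x^2-2\theta x+\theta=0$. They are complex conjugates of modulus $\sqrt\theta$, so the spectral radius of $\Gamma$ is at most $\sqrt{1-\eta\mu}$.

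Fix $\alpha>\max\{\sqrt{1-\eta\mu},e^{-\sigma}\}$, and choose a norm in which $\Gamma$ has operator norm below $\alpha$. The same bound holds for $\Gamma_t$ when $t$ is large. By (7), $\omega_t=O(\alpha^t)$, and so $\|e_t\|=O(t\alpha^t)$. Finally, $\Delta(w_t)\le\|e_t\|^2/8+h(w_t)$. Letting $\alpha$ decrease to its lower limit and using (7) proves (i). ∎

## E Technical Lemmas

Part (d) of the first lemma is a self-concordance estimate in the style of Bach (2010). Lemmas E.2 and E.3 are standard. We include their proofs because our comparators are not minimizers.

**Lemma E.1.** *The following hold for all $w,w'$, with $\delta=\delta(w)$.*

*(a) The functions $f$ and $g$ are convex, and their Hessians are at most $I/4$.*

*(b) We have $\|\nabla f-\nabla g\|\le r$, $\|\nabla^2f-\nabla^2g\|\le r$ and $\langle-\nabla f,u\rangle\ge\gamma r$. In particular, $\|P^\perp\nabla f\|\le r$.*

*(c) We have $r\le h\le\Delta$ and $r(w')\le e^{\|w-w'\|}r(w)$.*

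*(d) We have $\nabla^2g(w)\succeq\mu e^{-\delta}P$, $\|\nabla g(w)\|\ge\mu(1-e^{-\delta})$, and*
$$
g(w)-f^*\ge\mu(\delta-1+e^{-\delta})\ge\frac\mu3\min\{\delta,1\}^2 .
$$
*In particular, $\|x^*\|\le1+(\ln K)/\mu$.*

*(e) If $J\neq\emptyset$, then $m$ is positively homogeneous and 1-Lipschitz, and $m(u)\ge\gamma$. In all cases,*
$$
\pi_{\min}\ln\big(1+e^{-m}/K\big)\le h\le Ke^{-m}.
$$

*Proof.* Let $\bar q_i$ be the distribution $q_i$ conditioned on $S_i$. Fix a unit vector $e$. For each $i$, the values $X_j=\langle a_{ij},e\rangle$ lie in an interval of length one. The first and second derivatives of $f$ along $e$ are the $\pi$-averages of the mean and the variance of $X$ under $q_i$. The same holds for $g$ with $\bar q_i$.

(a) Each variance lies in $[0,1/4]$.

(b) The total variation distance between $q_i$ and $\bar q_i$ is $r_i$, so the two means differ by at most $r_i$. The variance is the expectation of $(X-X')^2/2\in[0,1/2]$ over two independent copies. The two product measures are within distance $2r_i$, so the variances also differ by at most $r_i$. Since $u\perp\mathcal S$,
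$$
\langle-\nabla f,u\rangle=\sum_{(i,j)\in J}\pi_iq_{ij}\langle-a_{ij},u\rangle\ge\gamma r.
$$
The last claim follows from $\nabla g\in\mathcal S$.

(c) The first claim follows from $x\le-\ln(1-x)$ and $g\ge f^*$. The second follows from
$$
\frac{q_{ij}(w)}{q_{ij}(w')}=\sum_kq_{ik}(w)\,e^{\langle a_{ik}-a_{ij},\,w'-w\rangle}\ge e^{-\|w-w'\|}.
$$

(d) The same computation, applied at $Pw$ and $x^*$, gives $\bar q_{ij}(w)\ge e^{-\delta}\bar q_{ij}(x^*)$. Since $\operatorname{Var}X=\min_c\mathbb E(X-c)^2$, we obtain $\nabla^2g(w)\succeq e^{-\delta}\nabla^2g(x^*)$. Integrating once and twice along the segment from $x^*$ to $Pw$ gives the bounds on $\nabla g$ and $g$. The function $\delta-1+e^{-\delta}$ is increasing, and on $[0,1]$ it is at least $\delta^2/2-\delta^3/6\ge\delta^2/3$. For the last claim, take $w=0$ and use $g(0)\le\ln K$ and $f^*\ge0$.

(e) The margin is a minimum of maxima of 1-Lipschitz linear functions, and $m(u)\ge\gamma$ by Lemma 2.2. We have $h=\sum_i\pi_i\ln(1+Z_i)$, where
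$$
Z_i=\frac{\sum_{j\notin S_i}e^{\langle a_{ij},w\rangle}}{\sum_{k\in S_i}e^{\langle a_{ik},w\rangle}}.
$$
Every $Z_i$ is at most $Ke^{-m}$. A context that attains the minimum in $m$ has $Z_i\ge e^{-m}/K$. If $J=\emptyset$, all three quantities in the claimed inequality are zero. ∎

**Lemma E.2.** *Let $G=\nabla f(w)$ and $w'=w-G$. For all $z$ and all $\theta\in[0,1]$,*
$$
f(w')\le f(w)-\tfrac12\|G\|^2,\qquad\|\nabla f(w-\theta G)\|\le\|G\|,
$$
$$
\|w'-z\|^2\le\|w-z\|^2-2\big(f(w')-f(z)\big).
$$

*Proof.* The first claim follows from $\nabla^2f\preceq I$. For the second, $\nabla f(w-\theta G)=(I-\theta A)G$ for an averaged Hessian $0\preceq A\preceq I$. For the third, expand the square and use $\langle G,w-z\rangle\ge f(w)-f(z)$ and $\|G\|^2\le2(f(w)-f(w'))$. ∎

**Lemma E.3** (Nesterov, 1983). *Let $w_0=\zeta_0=w$ and $t_0=0$. For $k\ge0$, let $t_{k+1}\ge1$ solve $t_{k+1}^2-t_{k+1}=t_k^2$, and set*
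$$
y_k=\Big(1-\frac1{t_{k+1}}\Big)w_k+\frac{\zeta_k}{t_{k+1}},\qquad w_{k+1}=y_k-\frac{\nabla f(y_k)}L,\qquad\zeta_{k+1}=\zeta_k-\frac{t_{k+1}}L\nabla f(y_k).
$$
*Define $\mathrm{AGD}(w,N)=w_N$. For every $z$ and every $N\ge1$,*
$$
f(w_N)-f(z)\le\frac{2L\|w-z\|^2}{N^2}.
$$
*If, in addition, $f(w_k)\ge f(z)$ for $1\le k\le N$, then $\|w_N-z\|\le\|w-z\|$.*

*Proof.* Write $t=t_{k+1}$ and $G=\nabla f(y_k)$. By convexity,
$$
(t^2-t)\big(f(y_k)-f(w_k)\big)+t\big(f(y_k)-f(z)\big)\le t\langle G,\zeta_k-z\rangle.
$$
By smoothness, $f(w_{k+1})\le f(y_k)-\|G\|^2/(2L)$. Combining these with the expansion of $\|\zeta_{k+1}-z\|^2$ shows that
$$
t_k^2\big(f(w_k)-f(z)\big)+\frac L2\|\zeta_k-z\|^2
$$
is nonincreasing in $k$. The first claim follows from $t_N\ge N/2$. Under the additional assumption, $\|\zeta_k-z\|\le\|w-z\|$ for all $k\le N$. Since $w_{k+1}=(1-1/t)w_k+\zeta_{k+1}/t$, the point $w_N$ is a convex combination of $\zeta_0,\dots,\zeta_N$. This gives the second claim. ∎
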